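\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\gap}{\mathrm{gap}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf A Short Proof of a Corrected Sampling Guarantee\\
for Diffusion Models on Symmetric Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

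\begin{abstract}
Mangoubi, He and Vishnoi construct a diffusion model on a manifold by projecting an Ornstein--Uhlenbeck process from $\R^d$. Their main theorem says that an $\epsilon$-minimizer of the training objective gives total variation error $\tilde O(\epsilon\,\poly(d))$ after $\poly(d)\log(1/\epsilon)$ sampling steps. We show that this statement is false as printed, and give a short proof of a corrected polynomial guarantee for the same sampler. The proof uses Liouville's theorem, Taylor's formula and Pinsker's inequality. It needs no stochastic differential equation on the manifold, no curvature comparison and no Wasserstein estimate. The guarantee covers the torus, the sphere, and the special orthogonal and unitary groups. For equivariant projections it holds under the original average-case Lipschitz condition.
\end{abstract}

\section{Introduction}

Data in robotics, chemistry and quantum physics often lie on a torus, a sphere or a matrix group. Diffusion models on such a manifold $\M$ usually add noise by running Brownian motion on $\M$ \cite{DeB}, whose transition density is expensive to evaluate. Mangoubi, He and Vishnoi \cite{MHV} instead add Gaussian noise in $\R^d$ and apply a projection $\varphi:\R^d\to\M$. Training becomes cheap, but the reverse process acquires a covariance that depends on position and must be learned.

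This covariance is what makes the sampler hard to analyze. Diffusions with different covariances typically have mutually singular path laws, so the usual argument through Girsanov's theorem \cite{Chen} is unavailable. The analysis in \cite{MHV} couples two diffusions on $\M$, bounds their Wasserstein distance by curvature comparison, and repeatedly converts that bound to total variation. Its conclusion, Theorem~2.2 there, is
\begin{equation}\label{eq:claim}
\|\nu-\pi\|_{\TV}\le O\big(\epsilon(d^3L_1+d^2L_2)\log\tfrac d\epsilon\big)
\quad\text{after}\quad O\big((d^4L_1+d^2L_2)\log\tfrac d\epsilon\big)\text{ steps}.
\end{equation}
Here $\pi$ is an arbitrary target, $\nu$ is the law of the output, the models minimize the training objective within $\epsilon$, and $L_1,L_2$ bound the derivatives of $\varphi$ on a likely set.

\medskip\noindent
\textbf{Our contributions.}
We do not prove \eqref{eq:claim}, because it is false, even for exactly trained models. The output can be singular with respect to $\pi$. Even when $\pi$ has a positive Lipschitz density, error $\eta$ can require $\eta^{-\Omega(1)}$ steps (Proposition~\ref{prop:false}).

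We prove a corrected statement (Theorem~\ref{thm:main}). Stop the sampler at a small noise level $\delta$, and let $\pi_\delta$ be the target at that level. Up to polynomial factors and small initialization and truncation terms, after $N$ steps
\[
\|\nu-\pi_\delta\|_{\TV}\ \lesssim\ \frac1N+\sqrt{\epsilon_f}+\sqrt{N\epsilon_g},
\]
where $\epsilon_f,\epsilon_g$ are the excess training losses of the drift and the covariance. The early stopping, the square root of $\epsilon_f$, and the need for $\epsilon_g\lesssim1/N$ are all unavoidable. Section~\ref{sec:guarantees} lists the remaining differences from \cite{MHV}.

The main idea is to view a sampling step as the geodesic flow acting on a density on the tangent bundle. This flow preserves volume, so the new density can be expanded in $L^1$ without estimating any Jacobian. That controls the exactly trained sampler. A killing construction of Li and Yan \cite{LY} then transfers the bound to the trained one.

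\section{Results}

\subsection{Problem setup and projection framework}

Let $\M$ be a compact connected Riemannian manifold without boundary, of dimension at most $d$, with volume element $\mathrm dx$. We are given Borel maps $\varphi:\R^d\to\M$ and $\psi:\M\to\R^d$ with $\varphi\circ\psi=\mathrm{id}$ and $\|\psi\|\le C$, where $C\ge1$. Write $\nabla\varphi(z):\R^d\to\mathcal T_{\varphi(z)}\M$ for the differential, and $\Delta\varphi(z)\in\mathcal T_{\varphi(z)}\M$ for the trace of the covariant Hessian.

Let $Z_s$ be the Ornstein--Uhlenbeck process started at $\psi(b)$, where $b\sim\pi$. Its generator and the adjoint are
\[
\LL w=\tfrac12\Delta w-\tfrac12\langle z,\nabla w\rangle,\qquad
\LL^*\zeta=\tfrac12\operatorname{div}(\nabla\zeta+z\zeta).
\]
Given $b$, the law of $Z_s$ is $\mathcal N(e^{-s/2}\psi(b),(1-e^{-s})I)$. Its density $q_s$ satisfies $\partial_sq_s=\LL^*q_s$. Let $\pi_s$ be the law of $\varphi(Z_s)$. We write $\|\cdot\|_1$ for the total mass norm of a signed measure, and $\|\cdot\|_{\TV}=\frac12\|\cdot\|_1$.

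\paragraph{Sampling.}
Fix $\delta\in(0,1]$, $T\ge2$ and $N\ge1$. Put $h=(T-\delta)/N$ and $s_k=T-kh$. The models are a measurable tangent field $\hat f(x,s)$ and a measurable field $\hat g(x,s)$ of symmetric operators on $\mathcal T_x\M$. Start at $y_0=\varphi(\xi)$ with $\xi\sim\mathcal N(0,I_d)$, and iterate
\begin{equation}\label{eq:sampler}
y_{k+1}=\exp\big(y_k,\ h\hat f(y_k,s_k)+\sqrt h\,\hat g(y_k,s_k)\xi_k\big),\qquad 0\le k<N,
\end{equation}
with fresh standard Gaussians $\xi_k\in\mathcal T_{y_k}\M$. Let $\nu$ be the law of $y_N$. With $\delta=0$ this is Algorithm~2 of \cite{MHV}, so the cost of an iteration is the same as there.

\paragraph{Training.}
Let $A=\nabla\varphi\,\nabla\varphi^\top$. A Borel \emph{cutoff} $\chi:\R^d\to[0,1]$ discards samples near the singularities of $\varphi$; an indicator plays this role in \cite[Section 4.1]{MHV}. At noise level $s$ the two objectives are
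\begin{gather*}
\E\Big[\chi(Z_s)\Big\|\nabla\varphi(Z_s)\Big(\frac{Z_s}2-\frac{Z_s-e^{-s/2}\psi(b)}{1-e^{-s}}\Big)
+\frac12\Delta\varphi(Z_s)-\hat f(\varphi(Z_s),s)\Big\|^2\Big],\\
\E\Big[\chi(Z_s)\,\big\|A(Z_s)-\hat g(\varphi(Z_s),s)^2\big\|_F^2\Big].
\end{gather*}
The term $Z_s/2$ is absent from the objective displayed in \cite{MHV}. It contributes nothing when $\varphi$ is scale invariant, but it is needed on the torus. Let $\epsilon_f$ and $\epsilon_g$ be the amounts by which these objectives exceed their minima, averaged over $s_0,\dots,s_{N-1}$. These are the only times at which \eqref{eq:sampler} reads the models.

\subsection{Theoretical guarantees}\label{sec:guarantees}

\paragraph{Symmetry and average-case Lipschitzness.}
In \cite{MHV}, points of $\R^d$ are written as $z(U,\Lambda)$ with $U=\varphi(z)$. For example, $U$ may be the eigenvectors and $\Lambda$ the eigenvalues. In the following assumption, $z_t$ is obtained by moving $U$ along a geodesic with $\Lambda$ fixed.

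\begin{assumption}\label{ass}
The cutoff $\chi$ is not almost everywhere zero, and $\varphi$ is smooth near $\operatorname{supp}\chi$. For some $L\ge R\ge1$ and $\alpha\ge0$:
\begin{enumerate}[label=(\roman*)]
\item There are measures $\lambda_x$ on the fibers $\varphi^{-1}(x)\cap\operatorname{supp}\chi$ with $\chi(z)\dd z=\int_\M\lambda_x(\mathrm dz)\dd x$. Along each unit-speed geodesic $\gamma$ there are maps $z\mapsto z_t$ between these fibers, with $z_0=z$, that carry $\lambda_{\gamma(0)}$ to $\lambda_{\gamma(t)}$.
\item In some orthonormal frame along $\gamma$ in which $\gamma'$ is constant, $z_t$, $\nabla\varphi(z_t)$ and $\Delta\varphi(z_t)$ are $C^4$ in $t$, with derivatives of orders $1$ to $4$ bounded by $L$. Also $\|\nabla\varphi(z_t)\|,\|\Delta\varphi(z_t)\|\le L$ and $\|\partial_tz_t\|\le R$.
\item $\E[1-\chi(Z_T)]\le\alpha$, and for all $s\in[\delta,T]$ and smooth $u:\M\to[-1,1]$,
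\[
\Big|\int\chi\,\LL^*\big(q_s\cdot(u\circ\varphi)\big)\dd z\Big|\le\alpha .
\]
\end{enumerate}
\end{assumption}

\noindent
For smooth compactly supported $\chi$ the last integral equals $\E[\LL\chi(Z_s)\,u(\varphi(Z_s))]$. Thus (iii) bounds the rate at which mass crosses the cutoff.

\begin{theorem}[\bf Corrected sampling guarantee]\label{thm:main}
Under Assumption~\ref{ass}, the output of \eqref{eq:sampler} satisfies
\[
\|\nu-\pi_\delta\|_{\TV}\le
\sqrt{C^2+d}\,e^{-T/2}+(T+1)\alpha+\frac{PT^2}{N}
+2R\sqrt{T\epsilon_f}+4R^2\sqrt{N\epsilon_g},
\]
where $P=(2dCL/\delta)^c$ for an absolute constant $c$.
\end{theorem}

\paragraph{Verifying the assumption on common manifolds.}
On the torus $\mathbb T_d$, let $\varphi$ be reduction modulo $2\pi$, and let $\psi$ take values in $[0,2\pi)^d$. The other examples are in Table~\ref{tab}. The eigenvector map of \cite{MHV} determines a matrix only up to the phases of its columns, so we regard it as a map to the quotient. For the groups themselves we use the polar factor, completed by a last column in the case of $\mathrm{SO}(n)$. In the eigenvector rows, $\psi(U)=U\operatorname{diag}(n,\dots,1)U^*/n$. Elsewhere $\psi$ is the inclusion, with the last column dropped for $\mathrm{SO}(n)$.

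\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
$\M$ & $\R^d$ & $\varphi(z)$ & $\Lambda$ & Jacobian $J(\Lambda)$\\
\midrule
sphere & $\R^d$ & $z/\|z\|$ & $\|z\|$ & $\Lambda^{d-1}$\\
$\mathrm O(n)/\{\pm1\}^n$ & symmetric & eigenvectors & eigenvalues & $\prod_{i<j}|\Lambda_i-\Lambda_j|$\\
$\mathrm U(n)/\mathbb T_n$ & Hermitian & eigenvectors & eigenvalues & $\prod_{i<j}|\Lambda_i-\Lambda_j|^2$\\
$\mathrm{SO}(n)$ & $\R^{n\times(n-1)}$ & polar factor & singular values & $\prod_i\Lambda_i\prod_{i<j}|\Lambda_i^2-\Lambda_j^2|$\\
$\mathrm U(n)$ & $\mathbb C^{n\times n}$ & polar factor & singular values & $\prod_i\Lambda_i\prod_{i<j}|\Lambda_i^2-\Lambda_j^2|^2$\\
\bottomrule
\end{tabular}
\caption{Here $d,n\ge2$, and metrics come from the Frobenius norm. In each row, Lebesgue measure is the product of $J(\Lambda)\dd\Lambda$ and a measure on the angular variables \cite{For}.}\label{tab}
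\end{table}

\begin{corollary}\label{cor:examples}
Let $\M$ be the torus or a manifold in Table~\ref{tab}, and let $\eta,\delta\in(0,\frac12)$. There are a cutoff, $T=O(\log\frac d\eta)$ and $N=\poly(\frac d{\eta\delta})$ such that, for every $\pi$,
\[
\|\nu-\pi_\delta\|_{\TV}\le\eta+2R\sqrt{T\epsilon_f}+4R^2\sqrt{N\epsilon_g},
\qquad R^2=O\big(d+\log\tfrac1{\eta\delta}\big).
\]
If $\pi$ has an $\ell$-Lipschitz density with respect to the uniform distribution, then also $\|\pi_\delta-\pi\|_{\TV}\le(1+\ell)\,\poly(d)\sqrt\delta$.
\end{corollary}

\noindent
For Lipschitz densities, polynomially many steps and polynomially small excess loss therefore give $\|\nu-\pi\|_{\TV}\le3\eta$.

\paragraph{The original hypothesis.}
Call $\varphi$ \emph{$\beta$-equivariant} if it is smooth on an open set $\mathcal O$ and the following holds. For each unit-speed geodesic $\gamma$, there are a skew-symmetric $B$ with $\|B\|\le\beta$ and a one-parameter group $\iota_t$ of isometries of $\M$ such that
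\[
\iota_t\gamma(0)=\gamma(t),\qquad e^{tB}\mathcal O=\mathcal O,\qquad
\varphi\circ e^{tB}=\iota_t\circ\varphi\ \text{ on }\mathcal O .
\]
A set or function is \emph{invariant} if all these $e^{tB}$ preserve it. For such maps, the pathwise condition of \cite[Assumption 2.1]{MHV} suffices.

\begin{corollary}\label{cor:original}
Let $\varphi$ be $\beta$-equivariant. Let $\Omega\subset\mathcal O$ be a compact invariant set on which $\|z\|\le Q$, $\|\nabla\varphi\|\le L_1$ and $\|\nabla^2\varphi\|\le L_2$, with $\beta,Q,L_1,L_2\ge1$. Suppose that Borel sets $\Omega_s\subseteq\Omega$ satisfy $\mathbb P(Z_s\in\Omega_s\ \forall s\le T)\ge1-\epsilon$, and that $T\ge4\log\frac{C+d}\epsilon$. If both objectives, weighted by $\mathbf 1_{\Omega_s}$, have excess at most $\epsilon$, then
\[
\|\nu-\pi_\delta\|_{\TV}\le\poly(d,C,Q,\beta,L_1,L_2,1/\delta)\;T^2\Big(\frac1N+\sqrt{N\epsilon}\Big).
\]
\end{corollary}

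\paragraph{Why a correction is needed.}
The following is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:false}
Take $\M=\mathbb T_1$ and $\chi\equiv1$. Parts (a) and (b) allow $\delta=0$. In (c) and (d), $\pi$ is a point mass and constants depend on the fixed $\delta>0$ and $T$.
\begin{enumerate}[label=(\alph*)]
\item If $\pi$ is a point mass, the exact minimizers give $\|\nu-\pi\|_{\TV}=1$. The same holds on high-dimensional spheres, under all the hypotheses of \cite[Theorem 2.2]{MHV}.
\item There is a $\pi$ with a positive Lipschitz density for which the exact minimizers give $\|\nu-\pi\|_{\TV}=\Omega(N^{-3})$.
\item For $N\ge10$ there are models with $\epsilon_f,\epsilon_g=O(1/N)$ and $\|\nu-\pi_\delta\|_{\TV}\ge\frac12$.
\item For small $\epsilon$ and all large $N$ there are models with $\epsilon_f=O(\epsilon)$, $\epsilon_g=0$ and $\|\nu-\pi_\delta\|_{\TV}=\Omega(\sqrt\epsilon)$.
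\end{enumerate}
\end{proposition}

\noindent
Three limitations of our result are not forced by these examples. First, without equivariance we require Assumption~\ref{ass}, which has four derivatives in $U$ where \cite{MHV} has one, and a rate condition in place of a pathwise one. Second, we do not track the exponent in $P$. Third, the proof in \cite{MHV} uses \emph{uniform} model errors of size $\epsilon$, a stronger hypothesis than the one in their statement. Parts (a) and (b) refute \eqref{eq:claim} under that reading too. There, optimizing $N$ in our bound gives order $\epsilon^{2/3}$, and gives order $\epsilon$ only when the covariance is exact.

\paragraph{Comparison with prior work.}
The closest work other than \cite{MHV} is by Xu, Zhang, Nakahira, Qu and Chi \cite{Xu}. They prove a rate $N^{-1/2}$, with early stopping and polynomial dependence on $1/\delta$, for the Brownian model of \cite{DeB}, where the covariance is known. They use Girsanov's theorem, Li--Yau estimates and a heat kernel parametrix. Guan, Balasubramanian and Ma \cite{GBM} obtain a rate $1/N$ for a deterministic sampler on manifolds, assuming that derivatives of the learned field are also accurate. Li and Yan \cite{LY} obtain a rate $1/N$ for diffusion models in $\R^d$. None of these three treats a learned covariance.

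\section{Overview of the proof of Theorem~\ref{thm:main}}

Let $m_s$ be the density of the image of $\chi q_s\dd z$ under $\varphi$. We compare the sampler directly with these marginals, and never construct a reverse diffusion.

\smallskip\noindent
\textbf{Step 1: The exact coefficients are regular.}
They are ratios of integrals over the fibers of $\varphi$, and we differentiate under the integral sign. This idea is from \cite[Lemma 6.6]{MHV}; we prove the version we need as Lemma~\ref{lem:reg}.

\smallskip\noindent
\textbf{Step 2: One exact step takes $m_s$ almost to $m_{s-h}$.}
For smooth test functions, the $O(h^2)$ local error of an Euler step is classical \cite{TT}. Liouville's theorem moves every derivative from the test function onto the density, so the same error holds in total variation (Lemma~\ref{lem:step}). Mangoubi and Smith \cite{MS} used this invariance to find the stationary law of a geodesic walk. The term of order $h$ is identified by the Leibniz rule. That computation is the one behind time reversal \cite{And} and behind matching marginals by conditional expectations \cite{Gyo}.

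\smallskip\noindent
\textbf{Step 3: Replace the exact coefficients by the trained ones.}
In discrete time, a small change of covariance costs little relative entropy. However, the training error is measured under $m_s$, which is not the law of the chain. Following \cite{LY}, we kill the chain just often enough to keep its law below $m_s$ (Lemma~\ref{lem:transfer}).

\section{Full proof of Theorem~\ref{thm:main}}\label{sec:proof}

Below, $P$ denotes a quantity of the form $(2dCL/\delta)^{O(1)}$ that may change from line to line. For $s\ge\delta$, the density $q_s$ is a mixture of Gaussians with variance in $[\delta/2,1]$ and means of norm at most $C$. Differentiating each Gaussian gives
\begin{equation}\label{eq:q}
\|\nabla^jq_s\|\le P(1+\|z\|)^jq_s\quad(j\le5),\qquad
|\partial_s^jq_s|\le P(1+\|z\|)^{2j}q_s\quad(j\le2).
\end{equation}
Each fixed moment of $\|Z_s\|$ is also at most $P$.

\subsection{The minimizers of the training objectives}

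Conditionally on $Z_s=z$, the regression target in the drift objective has mean
\[
F_s(z)=\nabla\varphi(z)\big(z/2+\nabla\log q_s(z)\big)+\tfrac12\Delta\varphi(z).
\]
Define $m_s,f_s,a_s$ by
\begin{equation}\label{eq:fiber}
\big(m_s,\ m_sf_s,\ m_sa_s\big)(x)=\int\big(q_s,\ q_sF_s,\ q_sA\big)\dd\lambda_x .
\end{equation}
Then $f_s$ and $a_s$ are the weighted conditional means of the two targets given $\varphi(Z_s)=x$. By Pythagoras' theorem, the excess losses at time $s$ are
\begin{equation}\label{eq:excess}
\int\|\hat f(x,s)-f_s(x)\|^2m_s(x)\dd x
\quad\text{and}\quad
\int\|\hat g(x,s)^2-a_s(x)\|_F^2\,m_s(x)\dd x .
\end{equation}
Fix $s\in[\delta,T]$ and drop the subscript. Put $W(x)=m(x)^{-1}\int(1+\|z\|)^5q\dd\lambda_x\ge1$. By Jensen's inequality, $\int W^km\dd x\le P$ for each fixed $k\ge1$.

\begin{lemma}[\bf Regularity]\label{lem:reg}
We have $0<m<\infty$ and $a\succeq R^{-2}I$ everywhere. Along a unit-speed geodesic from $x$, in the frame of Assumption~\ref{ass}, the functions $m,f,a$ are $C^4$. At $x$, the derivatives of orders $0$ to $4$ of $f,a,a^{-1}$, and those of orders $1$ to $4$ of $\log m$ and $\log\det a$, are at most $(PW(x))^{O(1)}$.
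\end{lemma}

\begin{proof}
Any $\lambda_x$ is carried to any $\lambda_y$ by a map that moves points by at most $R\operatorname{diam}\M$. So no $\lambda_x$ is zero. Averaging over $y$ also shows that $\lambda_x\{\|z\|\le r\}$ grows at most polynomially in $r$. Since $q$ and its derivatives have Gaussian decay, the integrals \eqref{eq:fiber} are finite and may be differentiated under the integral sign below.

For a unit vector $v=\gamma'(0)$, differentiating $\varphi(z_t)=\gamma(t)$ at $t=0$ gives $1=\langle\nabla\varphi^\top v,\partial_tz_t\rangle\le R\|\nabla\varphi^\top v\|$. Hence $A\succeq R^{-2}I$, and the same holds for its average $a$.

By (i), the value of \eqref{eq:fiber} at $\gamma(t)$ is $\int(q,qF,qA)(z_t)\,\lambda_x(\mathrm dz)$, where $qF=\nabla\varphi\,(zq/2+\nabla q)+q\Delta\varphi/2$. By (ii) and \eqref{eq:q}, its derivatives of order at most $4$ at $t=0$ are at most $PW(x)m(x)$. The quotient and chain rules, with $\|a^{-1}\|\le R^2$, give the stated bounds.
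\end{proof}

\subsection{One step of the exact sampler}

Let $K_s(x,\cdot)$ be the law of $\exp(x,hf_s(x)+\sqrt h\,a_s(x)^{1/2}\xi)$.

\begin{lemma}[\bf One-step error]\label{lem:step}
If $h\le1$ and $\delta+h\le s\le T$, then $\|m_sK_s-m_{s-h}\|_1\le\alpha h+Ph^2$.
\end{lemma}

\begin{proof}
Fix a smooth $u:\M\to[-1,1]$, and for $|r|\le1$ set
\[
\Theta(r)=\int m(x)\,\E\,u\big(\exp(x,r^2f+ra^{1/2}\xi)\big)\dd x .
\]
Then $\Theta(\sqrt h)=\int u\dd(mK_s)$, and $\Theta$ is even because $\xi$ is symmetric. Expanding $u$ along geodesics gives
\begin{equation}\label{eq:weak}
\Theta(r)=\int um\dd x+r^2I+o(r^2),\qquad
I=\int\Big(\langle\nabla u,f\rangle+\frac12\langle\nabla^2u,a\rangle\Big)m\dd x .
\end{equation}

\smallskip\noindent
\emph{The remainder is at most $Pr^4$, uniformly in $u$.}
On the tangent bundle, let $G_r(x,v)$ be $m(x)$ times the density of $\mathcal N(rf(x),a(x))$ at $v$. Let $\Phi_t$ be the geodesic flow. Liouville's theorem says that $\Phi_t$ preserves $\mathrm dx\dd v$ \cite{Pat}. Since $\exp(x,rv)$ is the base point of $\Phi_r(x,v)$,
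\begin{equation}\label{eq:liouville}
\Theta(r)=\iint u(\exp(x,rv))\,G_r(x,v)\dd v\dd x
=\iint u(x)\,G_r(\Phi_{-r}(x,v))\dd v\dd x .
\end{equation}
In the frame of Assumption~\ref{ass}, the velocity is constant along the flow. Therefore
\[
\log G_{r+t}(\Phi_{-t}(x,v))
=\log m-\tfrac12\log\det(2\pi a)-\tfrac12\big\langle v-(r+t)f,\ a^{-1}(v-(r+t)f)\big\rangle,
\]
with $m,f,a$ evaluated at $\exp(x,-tv)$. By Lemma~\ref{lem:reg}, for $j\le4$,
\[
\Big|\partial_t^j\big|_{t=0}G_{r+t}(\Phi_{-t}(x,v))\Big|
\le\big(PW(x)(1+\|v\|)\big)^{O(1)}G_r(x,v).
\]
Integrating the Gaussian in $v$, and then using the moments of $W$, bounds the integral of the right side by $P$. Composing with $\Phi_{-r}$ does not change this integral, so $\|\partial_r^j(G_r\circ\Phi_{-r})\|_{L^1}\le P$ for $j\le4$. Taylor's formula under the last integral in \eqref{eq:liouville} now shows that $\Theta(r)$ is within $Pr^4$ of a cubic polynomial. By evenness and \eqref{eq:weak}, that polynomial is $\int um\dd x+r^2I$.

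\smallskip\noindent
\emph{Identifying $I$.}
Put $w=u\circ\varphi$. The Leibniz rule and then the chain rule give, on $\operatorname{supp}\chi$,
\[
\LL^*(qw)-w\,\partial_sq
=q\Big(\tfrac12\Delta w+\big\langle\tfrac z2+\nabla\log q,\nabla w\big\rangle\Big)
=q\Big(\langle\nabla u,F\rangle+\tfrac12\langle\nabla^2u,A\rangle\Big).
\]
Multiply by $\chi$ and integrate. By \eqref{eq:fiber} and (iii), $|I+\int\chi w\,\partial_sq\dd z|\le\alpha$. Also \eqref{eq:q} gives $\|q_{s-h}-q_s+h\,\partial_sq_s\|_1\le Ph^2$. Altogether,
\[
\Big|\Theta(\sqrt h)-\int\chi\,w\,q_{s-h}\dd z\Big|\le\alpha h+Ph^2 .
\]
The integral on the left is $\int u\,m_{s-h}\dd x$. Take the supremum over $u$.
\end{proof}

\subsection{From the exact sampler to the trained sampler}

\begin{lemma}[\bf Transfer]\label{lem:transfer}
Let $K_k,\hat K_k$ be Markov kernels on $\M$, and let $p_0,\dots,p_N$ be finite measures. Let $\nu_0$ be a probability measure and $\nu=\nu_0\hat K_0\cdots\hat K_{N-1}$. Put $e_k(x)=\KL(K_k(x,\cdot)\,\|\,\hat K_k(x,\cdot))$ and
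\[
D=\|\nu_0-p_0\|_1+\sum_{k<N}\|p_kK_k-p_{k+1}\|_1,\qquad
\mathcal E=\sum_{k<N}\int\min(1,e_k)\dd p_k .
\]
Then $\|\nu-p\|_{\TV}\le D+2\sqrt{\mathcal E}$ for every probability measure $p\ge p_N$.
\end{lemma}

\begin{proof}
Put $\tilde p_0=\nu_0$ and $\tilde p_{k+1}=p_kK_k$. Run the $K$-chain and the $\hat K$-chain from $\nu_0$, with the same two killing rules. A particle arriving at $x$ at time $k$ survives with probability $\frac{\mathrm d(\tilde p_k\wedge p_k)}{\mathrm d\tilde p_k}(x)$. If $k<N$ and $e_k(x)>1$, it is then killed before its next step.

Let $\mu_k$ be the sub-probability law of the $K$-particle that survives its arrival at time $k$. By induction, it arrives with law at most $\tilde p_k$, and so $\mu_k\le p_k$. Hence the first rule kills it with total probability at most $D$, and the second with total probability at most $\mathcal E$. Since $p\ge\mu_N$, every Borel set $S$ satisfies
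\[
p(S)-\mu_N(S)\le1-\mu_N(\M)\le D+\mathcal E .
\]
By the chain rule, the relative entropy of the killed $K$-path from the killed $\hat K$-path is $\sum_k\int_{\{e_k\le1\}}e_k\dd\mu_k\le\mathcal E$. Killing only lowers the chance of ending in $S$, so Pinsker's inequality gives $\nu(S)\ge\mu_N(S)-\sqrt{\mathcal E/2}$. Thus $p(S)-\nu(S)\le D+\mathcal E+\sqrt{\mathcal E/2}$. This proves the claim when $\mathcal E\le1$, and otherwise the claim is trivial.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}\label{sec:complete}

We may assume $h\le1$, since otherwise $T^2/N>1$. Apply Lemma~\ref{lem:transfer} with $p_k=m_{s_k}$, $K_k=K_{s_k}$, and the initial law $\nu_0$ and kernels $\hat K_k$ of \eqref{eq:sampler}. Take $p=\pi_\delta$, which dominates $m_\delta$ because $\chi\le1$.

\paragraph{Bounding $D$.}
For $s\ge1$, convexity and the formula for the relative entropy of Gaussians give $\KL(q_s\|\mathcal N(0,I))\le\frac12(C^2+d)e^{-s}$. Hence
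\begin{equation}\label{eq:mix}
\|q_s-\mathcal N(0,I)\|_1\le\sqrt{C^2+d}\,e^{-s/2}.
\end{equation}
With (iii) and Lemma~\ref{lem:step}, this yields $D\le\sqrt{C^2+d}\,e^{-T/2}+(T+1)\alpha+PT^2/N$.

\paragraph{Bounding $\mathcal E$.}
At a point $x$, the two kernels are the images of $\mathcal N(hf,ha)$ and $\mathcal N(h\hat f,h\hat g^2)$ under the same map $\exp(x,\cdot)$. Let $\omega_i$ be the eigenvalues of $a^{-1/2}(\hat g^2-a)a^{-1/2}$, so that $\sum\omega_i^2\le R^4\|\hat g^2-a\|_F^2$. If $\sum\omega_i^2\le\frac14$, data processing and $\log(1+\omega)\le\omega$ give
\[
e_k\le\frac h2\|\hat g^{-1}(\hat f-f)\|^2+\frac12\sum_i\Big(\log(1+\omega_i)-\frac{\omega_i}{1+\omega_i}\Big)
\le hR^2\|\hat f-f\|^2+\sum_i\omega_i^2 .
\]
Otherwise $1\le4\sum\omega_i^2$. In both cases,
\begin{equation}\label{eq:kl}
\min(1,e_k)\le hR^2\|\hat f-f\|^2+4R^4\|\hat g^2-a\|_F^2 .
\end{equation}
By \eqref{eq:excess}, $\mathcal E\le R^2T\epsilon_f+4R^4N\epsilon_g$. The theorem follows. \qed

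\section{Proof that the assumption holds on symmetric manifolds}

\subsection{Equivariance supplies the derivatives}

\begin{lemma}\label{lem:equiv}
Let $\varphi$ be $\beta$-equivariant, and let $\chi$ be invariant with compact support in $\mathcal O$. Suppose that $\|z\|\le Q$ and $\|\nabla\varphi\|,\|\Delta\varphi\|\le L_0$ on this support, with $\beta,Q\ge1$. Then (i) and (ii) hold with $R=\beta Q$ and $L=\beta^4\max(Q,L_0)$.
\end{lemma}

\begin{proof}
Take $z_t=e^{tB}z$, and move an orthonormal frame at $\gamma(0)$ by the differential of $\iota_t$. In this frame $\gamma'$ is constant, $\nabla\varphi(z_t)=\nabla\varphi(z)e^{-tB}$, and $\Delta\varphi(z_t)=\Delta\varphi(z)$. This gives (ii). Since $\nabla\varphi(z)Bz=\gamma'(0)$, the map $\varphi$ is a submersion on $\mathcal O$. The coarea formula gives (i), with $\lambda_x$ equal to $\chi(\det A)^{-1/2}$ times surface measure on the fiber.
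\end{proof}

\subsection{Proof of Corollary~\ref{cor:examples}}

On the torus take $\chi\equiv1$, counting measures $\lambda_x$, and $z_t=z+t\gamma'(0)$. Then Assumption~\ref{ass} holds with $R=L=1$ and $\alpha=0$.

Now consider Table~\ref{tab}, where we may take $C=\sqrt d$. Let $\gap(z)$ be the least spacing between eigenvalues in the eigenvector rows, and the least entry of $\Lambda$ in the other rows. It is $2$-Lipschitz.

\paragraph{Derivatives of $\varphi$.}
Geodesics are orbits of one-parameter subgroups, which act on $\R^d$ by left multiplication or conjugation. So $\varphi$ is $2$-equivariant on $\mathcal O=\{\gap>0\}$. There,
\begin{equation}\label{eq:facts}
\|\nabla\varphi\|\le2/\gap,\qquad\Delta\varphi=0 .
\end{equation}
On the sphere these are immediate. For matrices, symmetry reduces both to diagonal $z$. The image of a direction $X$ is then a skew matrix with entries $X_{ij}/(\Lambda_j-\Lambda_i)$, $i\ne j$, for eigenvectors. For polar factors the entries are $(X_{ij}-\overline{X_{ji}})/(\Lambda_i+\Lambda_j)$, and $X_{nj}/\Lambda_j$ in the last row for $\mathrm{SO}(n)$. This gives the first bound. The vector $\Delta\varphi(z)$ is fixed by every symmetry that fixes $z$. Conjugations by diagonal sign matrices force it to be diagonal, and complex conjugation forces it to be real. Being skew, it vanishes.

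\paragraph{Small gaps are rare.}
This is a level repulsion estimate of the kind proved in \cite{APSSS}; a crude version is enough. Let $Q\ge C$. For $s\ge\delta$ and $\|z\|\le3Q$ we have $\|\nabla\log q_s\|\le H:=8Q/\delta$. Let $y$ be the spacing $\Lambda_i-\Lambda_{i+1}$, or the least entry of $\Lambda$. Increase $y$ by $t$, by adding $t$ to the top $i$ eigenvalues, or to all entries, with the angular variables fixed. This moves $z$ by at most $t\sqrt d$ and multiplies $J$ by at least $t/y$.

Let $\rho$ be the density of $y(Z_s)$, and $\rho_0$ the density of the part on which $\|Z_s\|\le2Q$. We obtain $\rho(y+t)\ge t\rho_0(y)/(ey)$ for $0\le t\le1/(H\sqrt d)$. Integrating in $t$ gives $\rho_0(y)\le2edH^2y$. There are at most $d$ spacings, so
\begin{equation}\label{eq:gap}
\mathbb P\big(\gap(Z_s)\le2\kappa,\ \|Z_s\|\le2Q\big)\le11\,d^2H^2\kappa^2 .
\end{equation}

\paragraph{The cutoff.}
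Write $[\,\cdot\,]$ for clipping to $[0,1]$. For $\kappa\le1$, set
\[
\chi(z)=[\gap(z)/\kappa-1]\cdot[2-\|z\|/Q].
\]
By Lemma~\ref{lem:equiv} and \eqref{eq:facts}, (i) and (ii) hold with $R=4Q$ and $L=32\max(Q,1/\kappa)$. The gradient of a function of $\Lambda$ changes only $\Lambda$, so $\nabla\varphi\,\nabla\chi=0$ almost everywhere. For $w=u\circ\varphi$, integration by parts and \eqref{eq:gap} therefore give
\begin{align*}
\Big|\int\chi\,\LL^*(q_sw)\dd z\Big|
&=\frac12\Big|\int w\,\langle\nabla\chi,\nabla q_s+zq_s\rangle\dd z\Big|\\
&\le H\,\E\|\nabla\chi(Z_s)\|
\le22\,d^2H^3\kappa+H\,\mathbb P(\|Z_s\|\ge Q).
\end{align*}
The last expression also bounds $\E[1-\chi(Z_s)]$. By Gaussian concentration it is at most $\alpha$ for some $Q$ with $Q^2=O(d+\log\frac1{\alpha\delta})$ and $\kappa=\alpha/(44d^2H^3)$. This proves (iii). Now choose $T$, then $\alpha$, then $N$, so that each of the first three terms in Theorem~\ref{thm:main} is at most $\eta/3$.

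\paragraph{Removing early stopping.}
Let $\varpi$ be the Lipschitz density of $\pi$. Take $b$ uniform on $\M$, start $Z$ at $\psi(b)$, and put $X=\varphi(Z_\delta)$. Then $\pi_\delta(S)=\E[\varpi(b)\mathbf 1_S(X)]$. Comparing with $\E[\varpi(X)\mathbf 1_S(X)]$ gives
\[
\|\pi_\delta-\pi\|_{\TV}\le\ell\,\E\operatorname{dist}(b,X)
+(1+\ell\operatorname{diam}\M)\,\|\mathrm{Law}(X)-\mathrm{Law}(b)\|_{\TV}.
\]
In Table~\ref{tab}, $X$ is uniform by symmetry. On the torus, $e^{-\delta/2}\psi(b)$ is uniform on a fraction $e^{-d\delta/2}$ of the cube, so the last distance is at most $d\delta/2$. In every case $\varphi$ is $4d$-Lipschitz within distance $1/(4d)$ of $\psi(b)$; for Table~\ref{tab} this follows from $\gap(\psi(b))\ge1/d$. Since $\operatorname{diam}\M\le\poly(d)$, we get $\E\operatorname{dist}(b,X)\le\poly(d)\,\E\|Z_\delta-\psi(b)\|\le\poly(d)\sqrt\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:original}}

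Assume $\epsilon<\frac14$ and $h\le1$, since otherwise the bound is trivial. We build a cutoff from the equilibrium potential of $\Omega^c$, a standard device of potential theory. Let $\tau$ be the exit time of $Z$ from $\Omega$. Put $\theta(z)=\E[e^{-\tau}\mid Z_0=z]$ and $\chi=1-\theta$. The Ornstein--Uhlenbeck dynamics commute with rotations, so $\chi$ is invariant. It is supported in $\Omega$, and Lemma~\ref{lem:equiv} gives (i) and (ii).

For $s\le T/2$, the Markov property gives $\E\theta(Z_s)\le\epsilon+e^{-T/2}\le2\epsilon$. Comparing later times with $T/2$ by \eqref{eq:mix}, we get $\E\theta(Z_s)\le4\epsilon$ for all $s\le T$.

The Markov property also gives $e^{-t}e^{t\LL}\theta\le\theta$. Letting $t\to0$, we find $\int\theta\,\LL^*\zeta\le\int\theta\zeta$ for every nonnegative Schwartz function $\zeta$. Let $w$ be smooth and compactly supported, with $|w|\le1$ and $w=u\circ\varphi$ near $\Omega$. Taking $\zeta=q_s(1\pm w)$, and using \eqref{eq:q} and Cauchy--Schwarz,
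\[
\Big|\int\chi\,\LL^*(q_sw)\Big|=\Big|\int\theta\,\LL^*(q_sw)\Big|
\le8\epsilon+\int\theta\,|\partial_sq_s|\le P\sqrt\epsilon .
\]
So (iii) holds with $\alpha=P\sqrt\epsilon$, and the bound on $D$ in Section~\ref{sec:complete} applies.

It remains to bound $\mathcal E$, since the models were trained with a different weight. Let $m',f',a'$ be the density and conditional means for the weight $\mathbf 1_{\Omega_s}$, with $f'=a'=0$ where $m'=0$. We have $\E|\chi-\mathbf 1_{\Omega_s}|(Z_s)\le5\epsilon$, and $F_s,A$ are bounded by $P$ on $\Omega$. Hence $m-m'$, $mf-m'f'$ and $ma-m'a'$ have $L^1$ norm at most $P\epsilon$. It follows that $\int(\|f-f'\|+\|a-a'\|_F)\,m\le P\epsilon$. By \eqref{eq:kl} and $\min(1,t^2)\le|t|$,
\[
\min(1,e_k)\le P\min\big(1,\|\hat f-f'\|^2+\|\hat g^2-a'\|_F^2\big)+P\big(\|f-f'\|+\|a-a'\|_F\big).
\]
Integrate against $m$, and replace $m$ by $m'$ in the first term at a cost of $P\epsilon$. Summing over $k$ gives $\mathcal E\le PN\epsilon$. Lemma~\ref{lem:transfer} completes the proof. \qed

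\section{Conclusion and future work}

The sampler of \cite{MHV} has a polynomial total variation guarantee, although not the one originally stated. The guarantee follows from a one-step expansion and an entropy comparison. Only one-time marginals enter, so the real and complex matrix cases need no separate treatment.

Two questions remain. Does a polynomial guarantee hold without equivariance when only one derivative in $U$ is controlled? And when $\hat g$ is uniformly accurate, can the factor $N$ in the covariance term be replaced by a power of $\log N$?

\appendix
\section{Counterexamples (proof of Proposition~\ref{prop:false})}\label{app}

On the circle the exact covariance is $1$. Parts (a) and (b) hold for every drift, so the term $Z_s/2$ in the objective plays no role in them.

\paragraph{(a)}
The last step applies the exponential map to a nondegenerate Gaussian. On the circle and the sphere, the preimage of a point under this map is a null set. So $\nu$ has no atoms, and $\|\nu-\pi\|_{\TV}=1$.

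To check the hypotheses of \cite{MHV} on the sphere, take $\Omega_s=\{\|z\|\ge\frac12\}$. Then $L_1,L_2=O(1)$ and $\|\mathrm dz/\mathrm dU\|=\|z\|$. For $d\ge6$, the function $V=\|z\|^{-d/2}$ satisfies
\[
\LL V=\frac d4\,V\Big(1-\frac{d/2-2}{\|z\|^2}\Big)\le\frac d4 .
\]
By optional stopping, $Z$ leaves $\Omega_s$ before time $T$ with probability at most $2^{-d/2}(1+dT/4)$. For $T\le\poly(d)$ and large $d$ this is less than $\epsilon=d^{-4}$. With this $\epsilon$, \eqref{eq:claim} asserts an error of $O(d^{-1}\log d)$, whereas the error is $1$.

\paragraph{(b)}
Let $\pi$ have density $1+\frac12\sum_{j\ge1}j^{-3}\cos(jx)$ with respect to the uniform distribution. It is positive and Lipschitz, and $\int\cos(jx)\dd\pi=j^{-3}/4$. The last step adds an independent $\mathcal N(0,h)$ with $h\ge1/N$, so $|\int\cos(jx)\dd\nu|\le e^{-j^2/(2N)}$. Taking $j=N+30$ gives
\[
\|\nu-\pi\|_{\TV}\ge\tfrac18j^{-3}-\tfrac12e^{-j/2}\ge\tfrac1{10}(N+30)^{-3}.
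\]

\paragraph{(c)}
Let $S_j=\{x:jx\bmod2\pi\in[0,2\pi/N]\}$. Set both models to zero on $S_j$, and to the exact minimizers elsewhere. The sampler follows the exact chain until it meets $S_j$, and then stays there. The $N+1$ positions of the exact chain have a joint density. By the Riemann--Lebesgue lemma, their multiples by $j$ converge in law to independent uniform points as $j\to\infty$. For the same reason $\pi_s(S_j)\to1/N$ for each $s>0$. Since $f_s$ is bounded for $s\in[\delta,T]$, both excess losses are $O(1/N)$ for large $j$. Meanwhile
\[
\nu(S_j)-\pi_\delta(S_j)\ \longrightarrow\ 1-(1-1/N)^{N+1}-1/N>\tfrac12 .
\]

\paragraph{(d)}
Take $\hat g=1$ and $\hat f(x,s)=f_s(x-\sqrt\epsilon\,(T-s))+\sqrt\epsilon$. Since $f_s$ is uniformly Lipschitz for $s\in[\delta,T]$, we have $\epsilon_f=O(\epsilon)$. The output is that of the exact chain, rotated by $\sqrt\epsilon\,(T-\delta)$. Likewise, $-\sqrt\epsilon$ gives the opposite rotation.

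Let $\hat\nu_N$ be the first Fourier coefficient of the exact output. That of $\pi_\delta$ has modulus at least $e^{-1/2}$. If $|\hat\nu_N|\le\frac12e^{-1/2}$, both rotated outputs are at distance $\Omega(1)$ from $\pi_\delta$. Otherwise their first Fourier coefficients differ by $2|\hat\nu_N|\,|\sin(\sqrt\epsilon\,(T-\delta))|=\Omega(\sqrt\epsilon)$, so one of them is at distance $\Omega(\sqrt\epsilon)$ from $\pi_\delta$. \qed

\end{document}
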